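# Multilevel policy iteration with many exercise dates – lower bounds and the value of hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny, Ladkau and Schoenmakers estimate the value of an improved exercise policy by multilevel nested simulation, for a fixed number $T$ of exercise dates. We determine the worst case cost of this task up to constant factors, jointly in $T$ and the root-mean-square error $\epsilon$. We assume a diffusive cash-flow and a diffusive, nondegenerate normalized gap between continuation and exercise value. Algorithms use black-box sub-simulations that end when the input policy stops, and a full trajectory costs one unit. For $T\le\epsilon^{-2}$ the optimal cost has order $T\epsilon^{-3}$ if the inner budgets are fixed and charged in advance. It has order $\sqrt T\epsilon^{-2}\ln^2(e/(\epsilon\sqrt T))$ if they are chosen adaptively while moving forward in time, and $\epsilon^{-2}\ln^2(1/\epsilon)$ if earlier dates may be revisited. For larger $T$ the three orders are $\epsilon^{-5}$, $\epsilon^{-3}$ and $\epsilon^{-2}\ln^2(1/\epsilon)$. For budgets fixed in advance, the rate $\epsilon^{-5/2}$ is also shown to be optimal on problems with a first order bias bound.

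**Key words.** Optimal stopping, policy iteration, multilevel Monte Carlo, lower complexity bounds

**AMS subject classifications.** 65C05, 60G40, 65Y20, 62L05

## 1. Introduction

Howard's policy improvement [11, 12] exercises an option as soon as its cash-flow exceeds the continuation value of a given input policy. In high dimensions this continuation value is estimated by sub-simulations at the dates of an outer trajectory. Belomestny, Ladkau and Schoenmakers [1] applied the multilevel method [5] to the number of sub-simulations. Under a margin condition with exponent one they reach accuracy $\epsilon$ at cost $O(\epsilon^{-3})$. The cost falls to $O(\epsilon^{-5/2})$ when the bias is of first order, as in [8]. Their analysis treats the number $T$ of exercise dates as a constant.

More is known for a single decision date. Building on [3], Giles and Haji-Ali [7] chose the inner sample sizes adaptively and obtained cost $O(\epsilon^{-2}\ln^2\epsilon)$; see also [10]. Lower bounds for one-date problems, with and without adaptivity, appear in [13, 14, 15]. Multilevel methods for exit times of directly observed diffusions are studied in [6].

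With many dates a further question arises. An exercise policy has to finish its sub-simulations at one date before it sees the next. An algorithm that only evaluates the policy may look ahead and come back. We show that this difference changes the complexity by a power of $T$.

Our results concern the diffusive problems of Definition 2.2 and the black-box algorithms of Definition 3.1. For $T\le\epsilon^{-2}$, the optimal cost carries a factor $T$ when budgets are fixed in advance. It carries a factor $\sqrt T$ for adaptive algorithms that move forward in time, and no such factor in general. Upper and lower bounds match, logarithms included. In the first class and this range of $T$, the estimator of [1] with equal simulation time at all dates is optimal.

The factor $\sqrt T$ has a simple explanation. The difficult trajectories are those that graze the exercise boundary and then retreat for good. A visit to the boundary is of this kind with probability about $T^{-1/2}$, and a forward algorithm must pay for the visit before it knows. The lower bounds make this precise by pairing trajectories that differ only near their closest approach to the boundary. The two adaptive upper bounds come from a single exercise rule defined on a tree, which is traversed either depth first or breadth first.

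Several tools are borrowed. Adaptive inner sampling comes from [3, 7]. Splitting time intervals according to confidence bounds is used for the optimization of Brownian paths in [9, 16]. Perturbing several scales at once to force a logarithm is used for one-date problems in [14], which credits earlier preprints of Dewasurendra. To our knowledge, the sharp dependence on $T$ and the complexity of forward algorithms are new.

Section 2 describes the problems. Section 3 defines the algorithms and states the lower bounds. Sections 4 and 5 give matching estimators, and Section 6 constructs the example behind the lower bounds. Section 7 contains the proofs, which use three lemmas from the Appendix.

## 2. Policy iteration with many exercise dates

Let $T\ge16$ and $h=1/T$, so that date $j$ corresponds to time $jh$. Let $(X_j)_{0\le j\le T}$ be a Markov chain, possibly with random initial state. We write $(\mathcal F_j)$ for its filtration and $\mathbb E_j$, $\mathbb P_j$ for conditioning on $\mathcal F_j$. The cash-flow is $Z_j=Z_j(X_j)$. The input policy is $\tau_j=\min\{k\ge j:X_k\in\mathcal E_k\}$, where $\mathcal E_T$ is the whole state space. Put
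$$C_j=\mathbb E_j[Z_{\tau_{j+1}}],\qquad \widehat\tau=\min\{j<T:Z_j>C_j\}\wedge T,\qquad \widehat Y=\mathbb E[Z_{\widehat\tau}].$$
The task is to estimate $\widehat Y$.

**Definition 2.1.** The *gap rate* is the gain from continuing per unit of waiting time,
$$D_j=\frac{C_j-Z_j}{h\,\mathbb E_j[\tau_{j+1}-j]},\qquad 0\le j<T.$$

With $\underline D_J=\min_{j\le J}D_j$, we have $\widehat\tau>J$ if and only if $\underline D_J\ge0$.

**Definition 2.2.** For $K\ge1$, the class $\mathcal P(T,K)$ consists of the problems with the following properties.

(i) $\operatorname{Var}Z_0\le K$. For $U=Z$ and $U=D$, every increment satisfies
$$\mathbb E_j\,e^{\lambda(U_{j+1}-U_j)}\le e^{Kh(|\lambda|+\lambda^2)},\qquad\lambda\in\mathbb R.$$

(ii) $\mathbb P(|D_0|\le r)\le Kr$ for all $r>0$. For $i<j<T$ and $u=(j-i)h$, the law of $D_j$ given $\mathcal F_i$, restricted to $[-1,1]$, has a density bounded by
$$Ku^{-1/2}\exp(-|x-D_i|/\sqrt u).$$

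For fixed $T$, (ii) implies the margin condition (3.2) of [1] with $\alpha=1$. Condition (i) takes the place of the boundedness assumed there. Together they say that $Z$ and $D$ move like diffusions, and that $D$ is nondegenerate near zero.

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $K$. The letter $c$ denotes such a positive constant, which may change from line to line.

By (i), each increment of $Z$ or $D$ has conditional mean at most $Kh$ in modulus and conditional second moment $\lesssim h$. Hence $|D_j|\le K$. The Doob decomposition gives
$$|\mathbb E[Z_\rho-Z_{\rho'}]|+\mathbb E[(Z_\rho-Z_{\rho'})^2]\lesssim h\,\mathbb E|\rho-\rho'| \tag{2.1}$$
for all stopping times $\rho,\rho'\le T$, including those randomized by sub-simulations.

## 3. Simulation based algorithms and lower bounds

**Definition 3.1.** A *nested algorithm* performs operations of three kinds, each at cost $h$:

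- It opens a new, independent outer trajectory by drawing $X_0$.
- It extends an outer trajectory by one step.
- It simulates one step of a sub-trajectory. A sub-trajectory starts at a date $j$ already reached on an outer trajectory and ends at $\tau_{j+1}$ at the latest.

After each operation the algorithm observes the cash-flow at the new state and whether the input policy stops there. Its choices and its output may depend on all previous observations and on private randomness.

The algorithm is *forward* if it sub-simulates from date $j$ of an outer trajectory only before extending that trajectory beyond $j$.

It is *static* if, before opening an outer trajectory, it fixes a budget for each date $j$. This budget covers the outer step from $j$ and the sub-trajectories from $j$. It may depend on earlier trajectories, and it is charged in full.

For a class $\mathcal P$, let $\mathcal C_{\rm all}(\epsilon,\mathcal P)$ be the infimum of the worst case expected cost over nested algorithms with root-mean-square error at most $\epsilon$ throughout $\mathcal P$. Define $\mathcal C_{\rm fwd}$ and $\mathcal C_{\rm stat}$ likewise for forward and static algorithms. Static algorithms include multilevel schemes with arbitrary weights or random levels.

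The basic inner estimator is as follows. For an integer $m\ge1$, simulate $mT$ steps from $X_j$, restarting at $(j,X_j)$ whenever the input policy stops. Let $\widetilde D_j(m)$ be the sum of the $mT$ cash-flow increments divided by $m$. This costs $m$. Put
$$\widehat\tau_m=\min\{j<T:\widetilde D_j(m)<0\}\wedge T,\qquad \widehat Y_m=\mathbb E[Z_{\widehat\tau_m}].$$
For the input policy $\tau_j=j$, this is exactly the rule of [1] with $M=mT$ inner simulations. For other input policies it equalizes the simulation time per date instead of the number of sub-trajectories.

Write $T_\epsilon=\min(T,\epsilon^{-2})$.

**Theorem 3.2.** *There are absolute constants $K_0$ and $\epsilon_0>0$ such that, for $K\ge K_0$, $T\ge16$, $0<\epsilon\le\epsilon_0$ and $\mathcal P=\mathcal P(T,K)$,*
$$\mathcal C_{\rm stat}(\epsilon,\mathcal P)\gtrsim T_\epsilon\,\epsilon^{-3},\tag{3.1}$$
$$\mathcal C_{\rm fwd}(\epsilon,\mathcal P)\gtrsim \sqrt{T_\epsilon}\,\epsilon^{-2}\ln^2\frac{e}{\epsilon\sqrt{T_\epsilon}},\tag{3.2}$$
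$$\mathcal C_{\rm all}(\epsilon,\mathcal P)\gtrsim\epsilon^{-2}\ln^2(1/\epsilon).\tag{3.3}$$

The rate $\epsilon^{-5/2}$ in [1] uses smoothness only through the bias bound of [1, Theorem 3.4]. Accordingly, let $\mathcal P(T,K,\mu)$ consist of the problems in $\mathcal P(T,K)$ for which
$$|\widehat Y_m-\widehat Y|\le K\mu/m\qquad\text{for all } m\ge T.$$

**Theorem 3.3.** *For $K,T,\epsilon$ as in Theorem 3.2 and $\sqrt T\le\mu\le1/\epsilon$,*
$$\mathcal C_{\rm stat}(\epsilon,\mathcal P(T,K,\mu))\gtrsim T\mu^{1/2}\epsilon^{-5/2}.$$

One may also ask what it costs to execute the improved policy once. An *exercise rule* is a forward algorithm with one outer trajectory whose output $\rho$ is the date at which it halts.

**Proposition 3.4.** *For every $T\ge16$ there is a problem in $\mathcal P(T,K_0)$ with the following property. If $\epsilon\le\epsilon_0$, every exercise rule with $h\,\mathbb E|\rho-\widehat\tau|\le\epsilon$ has expected cost $\gtrsim\sqrt{T_\epsilon}/\epsilon$.*

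**Remark 3.5.** Theorems 3.2 and 3.3 remain true if the algorithm also observes the simulated states. This is shown in Section 7.2.

## 4. Multilevel approach with static budgets

For $k\ge0$, let $n_k$ be the largest power of two not exceeding $\max(1,4^{-k}T)$. Put
$$\Gamma_k=n_k\mathbb Z\cap[0,T),\qquad u_k=n_kh\asymp\max(h,4^{-k}).$$
Besides $\widehat\tau_m$ we use the thinned rule
$$\overline\tau_l=\min\{j\in\Gamma_l:\widetilde D_j(4^l)<0\}\wedge T.$$

**Proposition 4.1.** *On $\mathcal P(T,K)$,*
$$h\,\mathbb E|\overline\tau_l-\widehat\tau|\lesssim2^{-l},\qquad h\,\mathbb E|\widehat\tau_{4^l}-\widehat\tau|\lesssim2^{-l}\ln(e+4^{-l}T).$$

Given rules $\rho_0,\dots,\rho_L$, the multilevel estimator adds independent sample means of $Z_{\rho_0}$ and of $Z_{\rho_l}-Z_{\rho_{l-1}}$, $1\le l\le L$. The two rules in a difference share their outer trajectory.

**Theorem 4.2.** *Let $0<\epsilon\le1/2$. With suitable $L$ and sample sizes, the multilevel estimator has root-mean-square error at most $\epsilon$ at the following costs.*

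(a) *For $\rho_l=\overline\tau_l$, the cost is $\lesssim T_\epsilon\epsilon^{-3}$ on $\mathcal P(T,K)$.*

(b) *For $\rho_l=\widehat\tau_{4^l}$, the cost is $\lesssim T\epsilon^{-3}$ on $\mathcal P(T,K)$ if $T\le\epsilon^{-2}$. It is $\lesssim T\mu^{1/2}\epsilon^{-5/2}$ on $\mathcal P(T,K,\mu)$ if $\sqrt T\le\mu\le1/\epsilon$.*

**Discussion.** Part (b) concerns the estimator of [1]. In the stated ranges, no static algorithm improves its dependence on the accuracy, the number of dates or the bias constant.

## 5. Multilevel approach with adaptive budgets

Fix $L\ge0$. A *node* is a pair $(k,j)$ with level $0\le k\le L$ and date $j\in\Gamma_k$. Its *block* is the set of dates in $[j,j+n_k)\cap[0,T)$. Its children are the at most four nodes of level $k+1$ with dates in this block. Each node has its own estimate $\widetilde D_{k,j}=\widetilde D_j(4^k)$. With a large constant $H=H(K)\ge1$, set
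$$\beta_k=H(L-k)2^{-k},\qquad p_k=2^{-3(L-k)/2}.$$
Nodes are classified as follows.

- If $\widetilde D_{k,j}\ge\beta_k$, the node is *clear*.
- If $\widetilde D_{k,j}<-\beta_k$, the node *exercises*.
- Otherwise it is *undecided*. An independent coin then makes it exercise with probability $p_k$ and *split* with probability $1-p_k$.

Nodes of level $L$ are never undecided. A node is *active* if all its ancestors split. Let $\widetilde\tau_L$ be the smallest date of an active exercising node, or $T$ if there is none. The ancestors of $(k,j)$ have dates at most $j$, so $\widetilde\tau_L$ is a randomized stopping time.

We use two procedures. Each computes an estimate only when it processes the node, and halts at the first exercising node.

- *Depth first:* process the active nodes in lexicographic order of $(j,k)$. This is an exercise rule with output $\widetilde\tau_L$.
- *Breadth first:* given $J<T$, process the active nodes with $j\le J$ in lexicographic order of $(k,j)$. This decides whether $\widetilde\tau_L>J$.

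**Proposition 5.1.** *On $\mathcal P(T,K)$ we have $h\,\mathbb E|\widetilde\tau_L-\widehat\tau|\lesssim2^{-L}$. The depth first procedure has expected cost $\lesssim2^L\min(\sqrt T,2^L)$. For an independent uniform $J\in\{0,\dots,T-1\}$, the breadth first procedure has expected cost $\lesssim2^L$.*

By Proposition 3.4, the depth first cost has the best possible order for an exercise rule.

**Complexity analysis.** The *forward estimator* is the multilevel estimator with $\rho_l=\widetilde\tau_l$, where the two rules of a level run side by side.

For the *hindsight estimator*, draw $J$ uniformly. Let $\alpha_J$ be the sum of $T$ fresh one-step cash-flow increments from $X_J$. It costs one unit and has conditional second moment $\lesssim1$. Since $\widetilde\tau_l$ is a stopping time,
$$\mathbb E[Z_{\widetilde\tau_l}]=\mathbb E\big[Z_0+\alpha_J1_{\{\widetilde\tau_l>J\}}\big].\tag{5.1}$$
We apply the multilevel method to the right-hand side and compute the indicators breadth first. The two terms of a difference share $J$, $\alpha_J$ and the outer trajectory.

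**Theorem 5.2.** *Let $0<\epsilon\le1/2$. With suitable $L$ and sample sizes, both estimators have root-mean-square error at most $\epsilon$ on $\mathcal P(T,K)$. Their expected costs are at most constant multiples of the right-hand sides of (3.2) and (3.3), respectively.*

**Discussion.** For $K\ge K_0$ and $\epsilon\le\epsilon_0$, the exact orders on $\mathcal P(T,K)$ are therefore:

| Algorithms | $16\le T\le\epsilon^{-2}$ | $T\ge\epsilon^{-2}$ |
|---|---|---|
| static | $T\epsilon^{-3}$ | $\epsilon^{-5}$ |
| forward | $\sqrt T\,\epsilon^{-2}\ln^2(e/(\epsilon\sqrt T))$ | $\epsilon^{-3}$ |
| all nested | $\epsilon^{-2}\ln^2(1/\epsilon)$ | $\epsilon^{-2}\ln^2(1/\epsilon)$ |

By (5.1), both adaptive estimators have mean $\mathbb E[Z_{\widetilde\tau_L}]$. Thus the mean of the hindsight estimator is still a lower bound for the option price.

## 6. Example: a cash-flow with a hidden drift

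Let $t=\lfloor T/2\rfloor$. Let $W_0,\zeta_1,\zeta_2,\dots$ be standard normal, and let $S$ be a random walk from zero with $N(0,h)$ steps, all independent. Define $Z_0=0$ and
$$W_j=W_0+S_j+bh(j-t)^+,\qquad Z_{j+1}=Z_j+h\arctan W_j+\sqrt h\,\zeta_{j+1}.$$
The sign $b=\pm1$ is drawn at date $t$. Given the past, it equals $1$ with probability
$$\tfrac12\big(1+\theta\,\phi(W_0,\dots,W_t)\big),\qquad\theta\in\{0,1\},$$
where $\phi$ is constructed below. The state $X_j$ consists of $W_0,\dots,W_j$, of $Z_j$ and, for $j\ge t$, of $b$. The input policy is $\tau_j=j$. Hence $D_j=\arctan W_j$, and every sub-trajectory has one step. We write $\mathbb E^\theta$ and $\widehat Y(\theta)$ for the two problems.

Let $p$ be the density of $(W_0,\dots,W_t)$. For a path $w\in\mathbb R^{t+1}$, let $g$ be the location of its minimum, which is almost everywhere unique. With the absolute constant $B$ of Lemma 8.3, let $G_n$ be the set of paths such that
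$$\frac t4\le g\le\frac{3t}4,\qquad w_t-w_g\ge1,\qquad\max_i(w_i-w_g)\le B,\qquad\max_{|i-g|\le n}(w_i-w_g)\le B\sqrt{nh}.\tag{6.1}$$

Choose a finite set of scales $\Sigma\subset\{2^{-3},2^{-4},\dots\}$ and a number $0<\eta\le\frac12\min\Sigma$. For $\delta\in\Sigma$ put $n=n(\delta)=\lceil\delta^2T\rceil$, so that $n\le t/8$, and
$$A_\delta=\{w\in G_n:\delta\le w_g<2\delta\}.$$
The set $G_n$ depends only on the increments and forces $w_0-w_g\le B$. Integrating over $W_0$ and using Lemma 8.3 gives $\int_{A_\delta}p\asymp\delta$.

For $w\in A_\delta$, define its partner by
$$(\Psi w)_i=w_i-3\delta\,(1-|i-g|/n)^+.$$
The partner has the same endpoints and the same $g$, but its minimum lies in $[-2\delta,-\delta)$. For fixed $\delta$ and $g$, the map $\Psi$ is a translation. It is therefore injective and preserves Lebesgue measure on $A=\bigcup_\delta A_\delta$, and $\Psi A$ is disjoint from $A$. Since $u=nh\ge\delta^2$,
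$$\frac{p(\Psi w)}{p(w)}=\exp\Big(-\frac{3\delta}u(w_{g-n}+w_{g+n}-2w_g)-\frac{9\delta^2}u\Big)\ge\kappa:=e^{-6B-9}.\tag{6.2}$$

Now draw a pair of paths $V=(V^+,V^-)$ with an amplitude $a=a(V)$ as follows.

- With weight $2\kappa p(w)\,dw$ on $A_\delta$, take $V=(w,\Psi w)$ and $a=\eta/\delta$.
- With weight $\big(p-\kappa p1_A-\kappa(p\circ\Psi^{-1})1_{\Psi A}\big)(w)\,dw$, take $V=(w,w)$ and $a=0$.

The second weight is nonnegative by (6.2), and the total mass is one. If $\xi$ is an independent fair sign, then $V^\xi$ has density $p$. Set $\phi(w)=\mathbb E[a\xi\mid V^\xi=w]$, so that $|\phi|\le1/2$. The two problems can then be realized with
$$(W_0,\dots,W_t)=V^\xi,\qquad\mathbb P^\theta(\xi=x,\,b=y\mid V)=\tfrac14(1+\theta axy).\tag{6.3}$$

Call date $j$ *critical* for an outer trajectory if, for some $\delta\in\Sigma$, the path $(W_0,\dots,W_t)$ lies in $A_\delta\cup\Psi A_\delta$ and $|j-g|<n(\delta)$. Let $\mathcal W$ be the total cost of an algorithm, and $\mathcal W_{\rm cr}$ the cost of its outer and inner steps from critical dates.

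**Proposition 6.1.** *The following hold with absolute constants.*

(a) *Both problems belong to $\mathcal P(T,K_1)$ for an absolute $K_1$.*

(b) *$\widehat Y(1)-\widehat Y(0)\ge c_1\eta|\Sigma|$ for an absolute $c_1\in(0,1]$.*

(c) *A nested algorithm that identifies $\theta$ with both error probabilities at most $1/4$ has $\mathbb E^0\mathcal W_{\rm cr}\gtrsim\eta^{-2}$.*

(d) *If $n(\delta)=n$ for all $\delta\in\Sigma$, every forward algorithm has $\mathbb E^0\mathcal W_{\rm cr}\lesssim\sqrt{nh}\,\mathbb E^0\mathcal W$. If $\Sigma=\{\delta\}$, every static algorithm has $\mathbb E^0\mathcal W_{\rm cr}\lesssim nh\delta\,\mathbb E^0\mathcal W$.*

**Concluding remarks.** The lower bounds use only the simplest input policy, but they depend on the simulation model of Definition 3.1. They do not cover antithetic or control variates built from the driving noise, or sub-trajectories continued past the input policy's stopping date. Nor do they exclude gains from regression on smaller, smooth classes. In particular, the example for Theorem 3.3 satisfies the conclusion of [1, Theorem 3.4], not its smoothness hypotheses. The constants in the upper bounds have not been optimized or tested numerically.

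## 7. Proofs

### 7.1. Proof of Proposition 6.1

(a) Condition (i) is clear for $Z$. An increment of $D$ is a $\sqrt h$-Lipschitz function of a standard normal variable, and its conditional mean is at most $2h$ in modulus. Gaussian concentration gives (i) for $D$.

For (ii), sum over the two values of $b$. The density of $W_j$ given $\mathcal F_i$ is at most the sum of two normal densities with variance $u$ and means within $u$ of $W_i$. It is thus $\lesssim u^{-1/2}e^{-|y-W_i|/\sqrt u}$. The function $\arctan$ is 1-Lipschitz, and its derivative is bounded below where $|\arctan|\le1$. This gives the density bound. The condition on $D_0$ is immediate.

(b) We have $\widehat Y(\theta)=\mathbb E^\theta[h\sum_{j<\widehat\tau}D_j]$. Put
$$v_\pm(x)=\mathbb E\Big[h\sum_{j=t}^{T-1}D_j1_{\{W_t,\dots,W_j\ge0\}}\,\Big|\,W_t=x,\ b=\pm1\Big].$$
On $\{a>0\}$, the path $V^+$ survives beyond $t$ and $V^-$ is stopped before $t$. By (6.3),
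$$\widehat Y(1)-\widehat Y(0)=\mathbb E^0\Big[a\xi b\,h\sum_{j<\widehat\tau}D_j\Big]=\frac\kappa2\sum_{\delta\in\Sigma}\frac\eta\delta\int_{A_\delta}(v_+-v_-)(w_t)\,p(w)\,dw.$$
Here $1\le w_t\le B+1$. Couple the two drifts through the same walk $S$. Then every summand of $v_+$ dominates the corresponding summand of $v_-$.

With probability at least $c$, we have $|S_j-S_t|\le1/4$ for all $j\ge t$. On this event both paths stay in $[1/4,B+2]$ and differ by $2h(j-t)$. Hence $(v_+-v_-)(w_t)\ge c$, and (b) follows from $\int_{A_\delta}p\asymp\delta$.

(c) Consider an observer who sees the algorithm's randomness and observations. Whenever an outer trajectory is opened, the observer is also told $\mathcal R=(V,b,(W_j)_{j\ge t})$. Since $V^+_t=V^-_t$, the law of $\mathcal R$ does not depend on $\theta$, and
$$\mathbb P^\theta(\xi=1\mid\mathcal R)=(1+\theta ab)/2.$$

A step from a date $j\le t$ yields an increment with density $f_\xi$, where $f_\pm$ is the density of $N(h\arctan V_j^\pm,h)$. Steps from later dates have a law determined by $\mathcal R$.

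The likelihood of the observer's history factorizes over outer trajectories. So the posterior odds of a given $\xi$ under the two hypotheses always have ratio $(1+ab)/(1-ab)$. As $a\le1/2$, the two posterior probabilities differ by at most $a$. The Kullback–Leibler divergence between the two conditional laws of the next increment is at most their $\chi^2$-divergence. This is bounded by
$$a^2\int(f_+-f_-)^2\Big(\frac1{f_+}+\frac1{f_-}\Big)\le2a^2\big(e^{9h\delta^2}-1\big)\lesssim\eta^2h.$$
It vanishes unless $V_j^+\ne V_j^-$, in which case $j$ is critical.

Apply the chain rule to the first $N$ operations and let $N\to\infty$. The divergence of the history under $\theta=0$ from that under $\theta=1$ is then $\lesssim\eta^2\,\mathbb E^0\mathcal W_{\rm cr}$. By Pinsker's inequality it is at least $1/2$.

(d) If $j$ is critical, then $j\le7t/8$ and $W_j-W_g\le(B+3)\sqrt{nh}$. Consequently
$$\min_{j\le i\le t}(W_i-W_j)\ge-(B+3)\sqrt{nh}.$$
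When a forward algorithm orders a step from such a date $j$, these future increments are independent of everything it has seen. By (8.3), the displayed event has conditional probability $\lesssim\sqrt{nh}$. Summing over operations proves the first claim.

Static budgets are independent of their trajectory. For $t/4\le i\le3t/4$ we have $\mathbb P(g=i)\lesssim h$ by Lemma 8.3. Given $S$, the event $|W_g|\le2\delta$ has probability $\lesssim\delta$. Hence each fixed date is critical with probability $\lesssim nh\delta$. ∎

### 7.2. Proofs of Theorem 3.2, Proposition 3.4 and Remark 3.5

*Theorem 3.2.* Put $\Lambda=8/c_1$ and $\eta=\Lambda\epsilon/|\Sigma|$. Then $\widehat Y(1)-\widehat Y(0)\ge8\epsilon$. By Chebyshev's inequality, an estimator with accuracy $\epsilon$ identifies $\theta$ with error probabilities at most $1/16$. Thus
$$\mathbb E^0\mathcal W_{\rm cr}\gtrsim|\Sigma|^2\epsilon^{-2},\tag{7.1}$$
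provided that all scales lie in $[2\Lambda\epsilon,1/8]$.

Let $\delta_1$ be the power of two in $[2\Lambda\epsilon,4\Lambda\epsilon)$. For small $\epsilon_0$ we have $\delta_1\le1/8$, and $n(\delta_1)h\asymp1/T_\epsilon$. We make three choices.

- For (3.1), take $\Sigma=\{\delta_1\}$ and combine (7.1) with the static bound in Proposition 6.1(d).
- For (3.2), take all powers of two in $[\delta_1,\max(\delta_1,\sqrt h/8)]$. They share the same $n$, and $|\Sigma|\asymp\ln(e/(\epsilon\sqrt{T_\epsilon}))$. Use the forward bound in Proposition 6.1(d).
- For (3.3), take all powers of two in $[\delta_1,1/8]$ and use $\mathcal W\ge\mathcal W_{\rm cr}$. ∎

*Proposition 3.4.* Take $\theta=0$. This problem does not depend on $\Sigma$ or $\eta$. Let $\Sigma=\{\delta\}$, where $\delta\asymp\epsilon$ is a sufficiently large multiple of $\epsilon$.

Let $Q_\pm$ be the law of the observer's history given $V^+\ne V^-$ and $\xi=\pm1$. Each conditioning event has probability $\asymp\delta$. On the first, $\widehat\tau>t$, and on the second, $\widehat\tau\le3t/4$. Therefore
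$$Q_+(\rho\le7t/8)+Q_-(\rho>7t/8)\lesssim\epsilon/\delta,$$
and our choice of $\delta$ makes the left side at most $1/2$. Pinsker's inequality and the chain rule give
$$\tfrac12\le\mathrm{KL}(Q_+\|Q_-)\le\tfrac92\delta^2\,\mathbb E_{Q_+}\mathcal W_{\rm cr}.$$
Hence $\mathbb E^0\mathcal W_{\rm cr}\gtrsim1/\delta$, and Proposition 6.1(d) completes the proof. ∎

*Remark 3.5.* Generate the example from independent uniform variables, one per date. Replace its state by the list of independent pairs $(I_i,U_i)_{i\le j}$, each uniform on $\{1,\dots,R\}\times[0,1)$. Use $U_i+o_{I_i}\bmod1$ as the driving variables, where $o_1,\dots,o_R$ are offsets built into the cash-flow functions. For any offsets, the new problem lies in the same class and has the same value.

Now draw the offsets independently and uniformly. Until a label $I$ repeats, the observed pairs are independent of the driving variables. An algorithm that sees no states can therefore generate them itself.

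Abort a state-observing algorithm before its cost exceeds 100 times its worst case expectation, and take $R$ large. Its imitation is an algorithm of the same type that sees no states. It identifies $\theta$ with error probabilities at most $1/16+1/100+o(1)<1/4$, so Proposition 6.1(c) applies. ∎

### 7.3. Proof of Theorem 3.3

Take $\eta=\Lambda\epsilon$ and $\Sigma=\{\delta\}$, where $\delta$ is the power of two in $[2\Lambda\sqrt{\epsilon/\mu},4\Lambda\sqrt{\epsilon/\mu})$. The range of $\mu$ gives $2\eta\le\delta\le1/8$ for small $\epsilon_0$, and $\delta^2\lesssim h$. By (7.1) and Proposition 6.1(d), a static algorithm costs
$$\gtrsim\epsilon^{-2}T/\delta\asymp T\mu^{1/2}\epsilon^{-5/2}.$$
Also $\sqrt T+\eta T+\eta\delta^{-2}\lesssim\mu$. After enlarging $K_0$, it remains to prove that for both $\theta$ and all $m\ge T$,
$$|\widehat Y_m-\widehat Y|\lesssim(\sqrt T+\eta T+\eta\delta^{-2})/m.\tag{7.2}$$

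Given the outer trajectory, the $\widetilde D_j(m)$ are independent with laws $N(D_j,1/m)$. With $\Phi$ the normal distribution function,
$$\widehat Y_m-\widehat Y=h\sum_{J<T}\mathbb E^\theta\Big[D_J\Big(\prod_{j\le J}\Phi(\sqrt mD_j)-1_{\{\underline D_J\ge0\}}\Big)\Big].$$

First replace the product by $\Phi(\sqrt m\,\underline D_J)$. If the minimum is attained at $i$, the product changes by at most
$$\sum_{j\le J,\,j\ne i}\Phi(\sqrt mD_i)\Phi(-\sqrt mD_j)\lesssim\sum_{j\le J,\,j\ne i}e^{-\sqrt m\max(|D_i|,|D_j|)}.$$
Let $r=q/\sqrt m$ with an integer $q\ge1$. Apply Lemma 8.2 on the full grid, using part (b) twice and part (a) once. This gives
$$h\,\mathbb E\#\{(i,j,J):i<j\le J,\ D_i\le r,\ D_j\le r,\ \underline D_J\ge-r\}\lesssim\Big(\frac{q^2}{\sqrt{mh}}\Big)^2q\sqrt h.$$
Summing against $e^{-q}$ shows that the replacement contributes $O(\sqrt T/m)$.

What remains is the average over $J$ of $\mathbb E^\theta[D_J\,\omega(\underline W_J)]$, where
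$$\underline W_J=\min_{j\le J}W_j,\qquad\omega(x)=\Phi(\sqrt m\arctan x)-1_{\{x\ge0\}}.$$
The function $\omega$ is odd away from zero. Splitting the integral at $|x|=1$ gives, for integrable Lipschitz $f$,
$$\Big|\int\omega f\Big|\lesssim(\operatorname{Lip}f+\|f\|_1)/m.\tag{7.3}$$
For $\theta=0$, condition on $W-W_0$ and integrate over $W_0$. By (7.3), the expectation is $O(1/m)$.

For $\theta=1$ we must add $\mathbb E^0[a\xi b\,D_J\,\omega(\underline W_J)]$, which vanishes for $J\le t$. For $J>t$, put $W'=\min_{t<j\le J}W_j$. On $\{a>0\}$,
$$|\omega(\underline W_J)-1_{\{\xi=1\}}\omega(W')|\le|\omega(\delta)|\lesssim1/(m\delta^2).$$
Condition on $V,\xi,b$ and the increments after date $t+1$, and integrate over $W_{t+1}$. Its density has Lipschitz constant $\lesssim T$. By (7.3), the conditional mean of $D_J\omega(W')$ is $O(T/m)$. Since $\mathbb E a\lesssim\eta$, (7.2) follows. ∎

### 7.4. Proofs of Propositions 4.1 and 5.1

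We regard the whole outer trajectory, all estimates and all coins as drawn in advance.

*Step 1: counting nodes near the boundary.* For $q\ge1$, let $r=q2^{-k}$ and
$$\sigma=\min\{j\in\Gamma_k:D_j<-r\}\wedge T,\qquad I_{k,q}=\{j\in\Gamma_k:j<\sigma,\ D_j\le r\}.$$
Since $r+\sqrt{u_k}\lesssim q\sqrt{u_k}$, Lemma 8.2 yields
$$\mathbb E|I_{k,q}|\lesssim q^22^{-k}u_k^{-1/2},\qquad\mathbb E\sum_{j\in I_{k,q}}h(\sigma-j)\lesssim q^32^{-k}.\tag{7.4}$$

Define the error of a node by
$$e_{k,j}=|\widetilde D_{k,j}-D_j|+\max_{i\text{ in its block}}|D_i-D_j|.$$
A block is a singleton unless $u_k\le4^{-k}$. Lemma 8.1, condition (i) and the maximal inequality for exponential supermartingales give $\mathbb P_j(e_{k,j}\ge y2^{-k})\lesssim e^{-cy}$.

If only dates with $2^{k+1}e_{k,j}\ge q-1$ are counted, both bounds in (7.4) gain a factor $e^{-cq}$. For the first bound this follows by conditioning on $\mathcal F_j$.

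For the second, note that $h(\sigma-j)\le u_k$ unless $j+n_k<\sigma$. In the latter case, condition on $\mathcal F_{j+n_k}$ and $\widetilde D_{k,j}$, which determine $e_{k,j}$. By Lemma 8.2(a), the conditional mean of $h(\sigma-j)$ is
$$\lesssim|D_{j+n_k}-D_j|+r+\sqrt{u_k}.$$
The Cauchy–Schwarz inequality given $\mathcal F_j$ now proves the claim.

*Step 2: spoiled dates.* Call $J<T$ *spoiled* if some node with $j\le J$ satisfies
$$2e_{k,j}\ge\max(\beta_k,D_j,-\underline D_J).$$
For such a node, choose the integer $q$ with $q-1\le2^{k+1}e_{k,j}<q$. Then $q>H(L-k)$, $j\in I_{k,q}$ and $j\le J<\sigma$.

Take $H$ so large that $\sum_{q>H(L-k)}q^3e^{-cq}\lesssim4^{k-L}$. Summing the bounds of Step 1 over $q$ and $k$, and using $u_k\ge u_L$, gives
$$h\,\mathbb E\#\{\text{spoiled dates}\}\lesssim2^{-L},\qquad\mathbb P(\text{some date is spoiled})\lesssim2^{-L}u_L^{-1/2}.\tag{7.5}$$

*Step 3: unspoiled dates.* Let $J$ be unspoiled, and let $i\le J$ attain $\underline D_J$. Each of the following statements holds because its failure would spoil $J$.

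1. If $\underline D_J<0$, no node whose block contains $i$ is clear. Otherwise $e_{k,j}\ge\beta_k-\underline D_J$ and $e_{k,j}\ge D_j$.
2. If $\underline D_J<-2\beta_k$, the level $k$ node whose block contains $i$ has $\widetilde D_{k,j}<-\beta_k$. Otherwise $e_{k,j}\ge-\underline D_J/2\ge\beta_k$ and $e_{k,j}\ge D_j$.
3. If $\underline D_J\ge-2\beta_k$, every undecided node $(k,j)$ with $j\le J$ has $D_j\le2\beta_k$. Otherwise $2e_{k,j}\ge D_j>2\beta_k$.
4. If $\underline D_J\ge0$, no node with $j\le J$ has $\widetilde D_{k,j}<-\beta_k$. Otherwise $e_{k,j}\ge D_j+\beta_k$.

Following the chain of blocks containing $i$, statements 1 and 2 give
$$\underline D_J<-2\beta_k\ \Longrightarrow\ \text{some active node of level}\le k\text{ and date}\le J\text{ exercises}.\tag{7.6}$$

*Step 4: errors.* For any rule $\rho$, the number $|\rho-\widehat\tau|$ counts the dates $J<T$ at which $1_{\{\rho>J\}}\ne1_{\{\widehat\tau>J\}}$.

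Build $\overline\tau_L$ from the level $L$ estimates. By statements 1 and 4, it disagrees with $\widehat\tau$ only at spoiled dates. So (7.5) proves the first bound of Proposition 4.1.

Put $q_k=2H(L-k)$, which corresponds to $r=2\beta_k$. Suppose $\widetilde\tau_L$ disagrees with $\widehat\tau$ at an unspoiled $J$. By (7.6) with $k=L$, we have $\underline D_J\ge0$. By statements 3 and 4, a coin has caused exercise at a node with $k<L$, $j\in I_{k,q_k}$ and $j\le J<\sigma$. Hence
$$h\,\mathbb E|\widetilde\tau_L-\widehat\tau|\lesssim2^{-L}+\sum_{k<L}p_k\,q_k^3\,2^{-k}\lesssim2^{-L}.$$

*Step 5: costs.* In either procedure, let $N_k$ be the number of level $k$ nodes with a processed child. The cost is $\lesssim1+\sum_{k<L}4^kN_k$.

Each processed undecided node of level $k$ halts the procedure with probability $p_k$. Given everything except the coins, $N_k$ therefore has mean at most $1/p_k$, and the cost has mean $\lesssim4^L$. Spoiling does not depend on the coins. By (7.5), runs with a spoiled date contribute $\lesssim2^Lu_L^{-1/2}$ to the depth first cost. Runs in which the uniform date $J$ is spoiled contribute $\lesssim2^L$ to the breadth first cost.

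Consider a depth first run without spoiled dates, and a processed node $(k,j)$ that splits. By (7.6) with $J=j$, we have $\underline D_j\ge-2\beta_k$, since otherwise the run would already have halted. By statement 3, $j\in I_{k,q_k}$. So by (7.4) these runs contribute
$$\lesssim1+\sum_{k<L}2^kq_k^2u_k^{-1/2}\lesssim2^Lu_L^{-1/2}\asymp2^L\min(\sqrt T,2^L).$$

In a breadth first run with unspoiled $J$, (7.6) shows that level $k+1$ is reached only if $\underline D_J\ge-2\beta_k$. Every node counted by $N_k$ then has $j\in I_{k,q_k}$ and $j\le J<\sigma$. Averaging over $J$ and using (7.4), these runs contribute $\lesssim1+\sum_{k<L}2^kq_k^3\lesssim2^L$. This proves Proposition 5.1.

*Step 6: the unthinned rule.* If $4^l\ge T$, then $\widehat\tau_{4^l}=\overline\tau_l$. Otherwise put $\delta=2^{-l}>\sqrt h$ and use Lemma 8.2 on the full grid.

Let $r_0\ge\delta$. Part (a), applied at the first date with $D_j\le r_0$, shows that the dates $J$ with $|\underline D_J|\le r_0$ contribute $\lesssim r_0$ to $h\,\mathbb E|\widehat\tau_{4^l}-\widehat\tau|$. A disagreement at any other $J$ requires some $j\le J$ with
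$$|\widetilde D_j(4^l)-D_j|\ge|D_j|\ge|\underline D_J|>r_0.$$
By Lemmas 8.1 and 8.2, the dates $j$ with $(q-1)\delta<|D_j|\le q\delta$ contribute $\lesssim e^{-cq}(q\delta)^3T$. Sum over $q>r_0/\delta$, and take $r_0$ to be a large multiple of $\delta\ln(e+\delta^2T)$. ∎

### 7.5. Proofs of Theorems 4.2 and 5.2

Suppose level $l$ has variance at most $\mathcal V_l$ and expected cost at most $\mathcal W_l$. As in [5], take
$$\Big\lceil2\epsilon^{-2}\sqrt{\mathcal V_l/\mathcal W_l}\,\sum_{k\le L}\sqrt{\mathcal V_k\mathcal W_k}\Big\rceil$$
samples on that level. The total variance is then at most $\epsilon^2/2$, and the expected cost is at most
$$2\epsilon^{-2}\Big(\sum_{l\le L}\sqrt{\mathcal V_l\mathcal W_l}\Big)^2+\sum_{l\le L}\mathcal W_l.\tag{7.7}$$
By (2.1), the second moment bound on $\alpha_J$, and Propositions 4.1 and 5.1, we may use the following orders.

| Estimator | $\mathcal V_l$ | $\mathcal W_l$ |
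|---|---|---|
| thinned | $2^{-l}$ | $4^l\min(T,4^l)$ |
| unthinned | $2^{-l}\ln(e+4^{-l}T)$ | $4^lT$ |
| forward | $2^{-l}$ | $2^l\min(\sqrt T,2^l)$ |
| hindsight | $2^{-l}$ | $2^l$ |

On $\mathcal P(T,K)$, choose $2^L\asymp1/\epsilon$ so that the bias is at most $\epsilon/2$. On $\mathcal P(T,K,\mu)$, choose $4^L\asymp\mu/\epsilon$ instead. In the ranges stated for the unthinned rule we may assume $4^L\ge T$, so its logarithm is $\lesssim1+L-l$. Substitution in (7.7) gives all the claims. ∎

## 8. Appendix

**Lemma 8.1.** *On $\mathcal P(T,K)$, for all $m\ge1$ and $y\ge0$,*
$$\mathbb P\big(|\widetilde D_j(m)-D_j|\ge y/\sqrt m\ \big|\ \mathcal F_T\big)\lesssim e^{-cy}.$$

*Proof.* Split each simulated increment into its conditional mean and a martingale difference $\Delta$. By (i), $\mathbb Ee^{|\Delta|/\sqrt h}\lesssim1$ conditionally on the past. Hence $\mathbb Ee^{\lambda\Delta}\le1+O(\lambda^2h)$ for $|\lambda|\le1$. Taking $\lambda=\pm m^{-1/2}$ gives the required tail for the sum of the $mT$ differences.

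Let $\ell_i\le1$ be the duration of the $i$th sub-trajectory. Let $Q_i$ be the sum of its conditional means minus $D_j\ell_i$. Completing the last sub-trajectory changes $\sum Q_i$ by at most $2K$. The $Q_i$ are independent and centered, with $|Q_i|\le2K\ell_i$. Thus $\sum Q_i^2\le4K^2(m+1)$ over the sub-trajectories used.

Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process $\exp\sum(\lambda Q_i-\lambda^2Q_i^2)$ is a supermartingale for $\lambda=\pm1/(4K\sqrt m)$. Optional stopping gives the required tail for $\sum Q_i$. ∎

The next lemma is related to the exit time estimates of [2].

**Lemma 8.2.** *Consider a problem in $\mathcal P(T,K)$. Let $1\le n\le T$, $\Gamma=n\mathbb Z\cap[0,T)$, $u=nh$, $r>0$ and $\sigma=\min\{j\in\Gamma:D_j<-r\}\wedge T$. For $j\in\Gamma$, on $\{j<\sigma\}$:*

(a) $h\,\mathbb E_j[\sigma-j]\lesssim|D_j|+r+\sqrt u$;

(b) $\mathbb E_j\#\{i\in\Gamma:j<i<\sigma,\ D_i\le r\}\lesssim r(r+\sqrt u)/u$.

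*The bound (b) also holds for the unconditional mean of the count over $0\le i<\sigma$.*

*Proof.* Let $\Delta=D_{i+n}-D_i$ and suppose $|D_i|\le1/2$. By (ii), $\mathbb P_i(|\Delta|\ge\sqrt u/(4K))\ge1/2$. Also $|\mathbb E_i\Delta|\le Ku$ and $e^{-x}\ge1-x+\min(x^2,1)/3$. With $\lambda_0=192K^3$, it follows that
$$\mathbb E_ie^{-\lambda\Delta}\ge1+c\lambda^2u\qquad\text{for }\lambda_0\le\lambda\le u^{-1/2}.\tag{8.1}$$

Assume first that $\sqrt u\le r\le1/\lambda_0$. Put
$$F(y)=\sum_\lambda\frac{1-e^{-\lambda y}}\lambda,\qquad y_i=D_i+r+B'\sqrt u,$$
where $\lambda$ runs through the three values $\lambda_0$, $1/r$, $1/\sqrt u$. Then $F(y)\le3y$, and the negative part satisfies $F^-(y)\le3\sqrt u\,e^{-2y/\sqrt u}$. On $\{-r\le D_i\le1/2\}$, (8.1) and (i) give
$$\mathbb E_iF^+(y_{i+n})\le F(y_i)-cu\sum_\lambda\lambda e^{-\lambda y_i}+3e^{6K}\sqrt u\,e^{-2y_i/\sqrt u}.$$
Here $y_i\ge B'\sqrt u$. For a large constant $B'$, the summand with $\lambda=1/\sqrt u$ absorbs the last term. The other two summands leave
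$$\mathbb E_iF^+(y_{i+n})\le F^+(y_i)-cu-c\frac ur1_{\{D_i\le r\}}.$$

Start at $j$ with $D_j\in[-r,1/2]$. Let $\rho$ be the next grid date at which $D$ is outside this interval, or the last grid date if there is none. Optional stopping yields
$$h\,\mathbb E_j[\rho-j]+\frac ur\,\mathbb E_j\#\{i\in\Gamma:j\le i<\rho,\ D_i\le r\}+\mathbb P_j(D_\rho>1/2)\lesssim|D_j|+r.\tag{8.2}$$
Since $h(\sigma-\rho)\le u+1_{\{D_\rho>1/2\}}$, this proves (a) in the present case. Part (a) is trivial if $D_j>1/2$ or $r>1/\lambda_0$. For $r<\sqrt u$ it follows from the case $r=\sqrt u$, because $\sigma$ increases with $r$.

For (b) with $r\ge\sqrt u$, apply (8.2) to excursions that start in $[-r,r]$. Each contains $\lesssim r^2/u$ visits in expectation. It is followed by another one before $\sigma$ with probability $\lesssim r$, which is at most $1/2$ if $r$ is below a small constant. For larger $r$, use $|\Gamma|\le2/u$.

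For $r<\sqrt u$, condition (ii) gives
$$\mathbb P_i(|D_{i+n}|\le r)\lesssim(r/\sqrt u)\,e^{-|D_i|/\sqrt u}.$$
The case already proved, with radii $q\sqrt u$, shows that
$$\mathbb E_j\sum_{i\in\Gamma,\ j\le i<\sigma}e^{-|D_i|/\sqrt u}\lesssim1+\sum_{q\ge1}q^2e^{-q}\lesssim1.$$
This proves (b). Finally, date $0$ contributes at most $Kr$ to the unconditional count. ∎

**Lemma 8.3.** *For the walk $S$ of Section 6,*
$$\mathbb P\Big(\min_{i\le k}S_i\ge-x\Big)\lesssim\frac x{\sqrt{kh}}\qquad(x\ge\sqrt h,\ k\ge1),\tag{8.3}$$
*and $\mathbb P(g=j)\asymp h$ for $t/4\le j\le3t/4$. There are absolute constants $B\ge1$ and $c>0$ such that $\int_{G_n}p\ge c$ for $1\le n\le t/8$.*

*Proof.* Sparre Andersen's theorem [4, XII.7] states that a walk with continuous symmetric steps stays positive for $k$ steps with probability
$$s_k=\binom{2k}k4^{-k}\asymp(k+1)^{-1/2}.$$
Observe $S$ every $n'=\lceil x^2/h\rceil$ steps and prepend one further step of this size. That step exceeds $x$ with probability at least $c$. So the left side of (8.3) is $\lesssim s_{\lfloor k/n'\rfloor+1}$, which proves (8.3).

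The event $\{g=j\}$ says that the two independent walks running backward and forward from $j$ stay positive. It has probability $s_js_{t-j}\asymp h$ in the stated range. Increasing events of independent variables are positively correlated (Harris's inequality). Hence
$$\mathbb P(g=j,\ S_t-S_j\ge1)\ge s_js_{t-j}\,\mathbb P(S_{t-j}\ge1)\gtrsim h.$$
Thus the first two conditions in (6.1) hold with probability bounded below. The third fails with probability $O(B^{-2})$ by Doob's inequality.

For the fourth, put $y=B\sqrt{nh}$. Let $\rho$ be the first $i\ge1$ with $S_i\notin(0,y]$, capped at $n$. Then
$$\mathbb ES_\rho^2=h\,\mathbb E\rho\le h\sum_{i<n}s_i\lesssim h\sqrt n.$$
For $k\ge t/4$, applying (8.3) after $\rho$ gives
$$\mathbb P\Big(S_1,\dots,S_k>0,\ \max_{i\le n}S_i>y\Big)\lesssim\mathbb E[S_\rho1_{\{S_\rho>y\}}]\le\frac{\mathbb ES_\rho^2}y\lesssim\frac{\sqrt h}B.$$
Multiply by the probability $O(\sqrt h)$ that the other walk stays positive, and sum over $j$ and the two directions. The first condition holds and the fourth fails with probability $O(1/B)$. A large $B$ completes the proof. ∎
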